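\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Condensation under Adam:\\ Wide Convolutional Networks of Any Depth Collapse to Narrow Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With small initialization, the neurons of a layer gather in a few directions. This condensation is believed to turn a wide network into an effectively narrow one. For convolutional neural networks (CNNs) the evidence comes mostly from Adam, whereas the theory concerns gradient flow. Gradient flow makes channels parallel but not equal, and parallel $\tanh$ channels cannot be merged. We prove that Adam makes them equal. For smooth CNNs with biases, of any depth and width, and under an explicit nondegeneracy condition on the data, all parameters acquire the same magnitude. The channels of each layer above the first become copies of one channel, up to sign. The first layer splits into types indexed by the equilibria of a matrix game. With a learning-rate warm-up, this collapse persists through any fixed number of steps of fully nonlinear training: at initialization scale $\eps$, the network stays within $O(\sqrt\eps)$ of a CNN whose size does not depend on the width. We also obtain infinite-width limits. They show that the spectral gap, which governs condensation under gradient flow, does not govern it under Adam.
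\end{abstract}

\section{Introduction}

Why over-parameterized networks generalize is a basic question of deep learning. One proposed answer is that training uses only a small part of the network. Luo et al.\ \cite{luo} found that under small initialization the input weights of hidden neurons condense onto a few orientations. If each group of neurons could be replaced by a single neuron, the trained network would have the complexity of a narrow one, whatever its width.

Zhou, Zhou, Li and Xu \cite{source} observed condensation in every layer of $\tanh$ CNNs. They proved that in a two-layer CNN trained by gradient flow, the kernels first align with the top singular vector of a data matrix $Z$, provided that $Z$ has a spectral gap. Three things separate this theorem from the picture that motivates it.
\begin{enumerate}
\item \emph{The optimizer.} Most experiments in \cite{source}, including all those with several convolution layers, use Adam. Adam is not a perturbation of gradient flow.
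\item \emph{The reduction.} Under gradient flow the aligned channels have independent Gaussian amplitudes. For a non-homogeneous activation they compute different functions once the weights are large, so they cannot be merged \cite{overview}.
\item \emph{The range.} The theorem treats one hidden layer, and ends before the loss decreases.
\end{enumerate}

This work addresses the three points together, because the optimizer turns out to be what makes the reduction possible. Adam moves every parameter at the same speed, so it erases the random amplitudes as well as the random directions. We analyze the discrete algorithm, with momentum and bias correction, and prove the following.
\begin{itemize}
\item At every depth and width, the parameters converge in direction to a sign vector of an explicit form (Theorem~\ref{thm:initial}). Every kernel from the third layer on tends to $\pm\one$.
\item With a warm-up, the wide network then coincides, up to $O(\sqrt\eps)$, with a narrow one through any fixed number of nonlinear training steps (Theorem~\ref{thm:persist}). For $\tanh$, the narrow network has \emph{one} channel in every hidden layer but the first.
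\item In the infinite-width regime of \cite{source}, two-layer kernels have a discrete limit law. This law can be nearly uniform on all sign patterns even when the spectral gap is arbitrarily large (Theorem~\ref{thm:two}). In deep networks of width $M$, the upper layers collapse as soon as $\eps^2=M^{-\gamma}$ with $\gamma>2$ (Theorem~\ref{thm:deep}).
\end{itemize}

Near the origin, each channel plays a two-player game under best-response dynamics, and the payoff matrix is set by the layers above it. We solve these games from the top layer down. We then show that two Adam runs that follow the same sign vector approach each other relative to their size. Applying this to a run and to its image under a channel permutation gives the reduction.

\section{Related works}

Early alignment was described for ReLU networks in \cite{maennel} and placed in a phase diagram in \cite{luo}. For smooth activations, the initial stage of gradient flow is studied in \cite{towards,chenphase,source} for two layers and in \cite{chenluo} for three. Deep homogeneous networks are treated in \cite{kumar}, and the first descent and second plateau in \cite{multistage}. Zhao, Bai and Zhang \cite{zhao} show that the small-initialization limit of gradient flow is indexed by the relative amplitudes of the neurons. We show that Adam removes this dependence. Recent work covers condensation under weight decay \cite{decay} and alignment in two-layer CNNs \cite{xiang}. We know of no earlier condensation theorem for Adam on general data.

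The closeness of Adam \cite{adam} to sign descent is well known \cite{balles,ma}. It underlies the $\ell_\infty$ implicit bias found late in training \cite{xie,zhangzou}, which can depend on the learning-rate schedule \cite{gronich}. For two-layer networks on specific data models, it has been used to determine the learned features \cite{zou,vasudeva}. The difficulty in our setting is that gradient coordinates change sign, and the approximation fails at those moments.

Two ideas come from game theory. The improvement principle for fictitious play is due to Monderer and Sela \cite{sela}. Swenson, Murray and Kar \cite{smk} use a volume argument to prove that best-response dynamics in a regular potential game converge to a pure equilibrium from almost every starting point; see also \cite{aizenman}. Our games are time-dependent and degenerate, so we prove the versions we need.

\section{Preliminaries}

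\subsection{Some Notations}
We write $[n]=\{1,\dots,n\}$, $\one$ for an all-ones vector, $1_F$ for the indicator of a set $F$, and $*$ for convolution on $\mathbb Z^2$. The function $\sign$, and products and quotients of vectors, act entrywise. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

\subsection{Problem Setup}
We use the CNN of \cite{source}, allowing several outputs and layer-dependent filter sizes. There are $L\ge1$ convolution layers. Layer $l$ has $C_l$ channels, filter positions $F_l=\{0,\dots,m_l-1\}^2$, and a rectangular grid $\Omega_l\subset\mathbb Z_{\ge0}^2$ containing $0$, with $\Omega_{l-1}=\Omega_l+F_l$. For an image $x\in\R^{\Omega_0\times C_0}$,
\[
x^{[1]}_{u,\beta}=\sum_{p,\alpha}W^{[1]}_{p,\alpha,\beta}\,x_{u+p,\alpha}+b^{[1]}_\beta,\qquad
x^{[l]}_{u,\beta}=\sum_{p,\alpha}W^{[l]}_{p,\alpha,\beta}\,\sigma\big(x^{[l-1]}_{u+p,\alpha}\big)+b^{[l]}_\beta\quad(2\le l\le L),
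\]
\[
f_c(x,\theta)=\sum_{p\in\Omega_L}\sum_{\alpha}W^{[L+1]}_{p,\alpha,c}\,\sigma\big(x^{[L]}_{p,\alpha}\big),\qquad c\in[C_{L+1}].
\]
Thus the readout is a layer without bias, with $F_{L+1}=\Omega_L$ and $\Omega_{L+1}=\{0\}$. Each $W^{[l]}_{\cdot,\alpha,\beta}$ is a \emph{kernel}. Fully connected networks are the case $\Omega_0=\{0\}$. We collect the first-layer parameters of channel $\alpha$ in $w_\alpha=(W^{[1]}_{\cdot,\cdot,\alpha},b^{[1]}_\alpha)\in\R^N$, where $N=C_0m_1^2+1$. Then $x^{[1]}_{u,\alpha}=\langle\chi_u(x),w_\alpha\rangle$, where $\chi_u(x)$ is the patch at $u$ with a $1$ appended.

The empirical risk is $R(\theta)=\frac1n\sum_{i=1}^n\ell(f(x_i,\theta),y_i)$, and we write $g=-\nabla R$. The initialization is $\theta_0=\eps\vt^0$, where $\vt^0$ is a standard Gaussian vector. Full-batch Adam uses $g_t=g(\theta_t)$ and $\mathbf m_{-1}=\mathbf v_{-1}=0$, and sets
\begin{gather*}
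\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)g_t,\qquad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)g_t^2,\\
\theta_{t+1}=\theta_t+\eta_t\phi_t,\qquad
\phi_t=\frac{\mathbf m_t/(1-\beta_1^{t+1})}{\sqrt{\mathbf v_t/(1-\beta_2^{t+1})}+\xi}.
\end{gather*}
Here $\xi\ge0$, $\eta_t>0$, $\sum_t\eta_t=\infty$ and $0/0=0$. We measure time by $\tau_t=\sum_{k<t}\eta_k$, and put $r_t=\eps+\tau_t$.

\section{Theory}

\begin{assumption}\label{as:smooth}
The functions $\sigma$ and $\ell(\cdot,y_i)$ are $C^\infty$, with $\sigma(0)=0$ and $\sigma'(0)=1$. Moreover, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$.
\end{assumption}

This covers $\tanh$ and the rescaled SiLU and GELU, the square loss and softmax cross-entropy, and the default $(\beta_1,\beta_2)=(0.9,0.999)$.

Let $\tilde y_i=-\nabla_f\ell(0,y_i)$, which is $y_i$ for the square loss $\frac12\norm{f-y}_2^2$, and define
\[
z_c=\frac1n\sum_i\tilde y_{i,c},\qquad \mathbf z_{u,c}=\frac1n\sum_i\tilde y_{i,c}\,\chi_u(x_i)\in\R^N .
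\]
The data enter through a matrix $Z\in\R^{P\times N}$. If $L=1$, its rows are the vectors $\mathbf z_{u,c}$; for one output this is the matrix of \cite{source}. If $L\ge2$, it has the $P=m_2^2$ rows
\begin{equation}\label{eq:Z}
Z_p=\sum_{u,c}\mu(u)\sign(z_c)\,\mathbf z_{u+p,c}\quad(p\in F_2),\qquad \mu=1_{F_3}*\dots*1_{F_{L+1}} .
\end{equation}

\begin{definition}[Equilibria]
A vector $s\in\{\pm1\}^N$ is an \emph{equilibrium} if $s_q\,(Z^\top\sign(Zs))_q\ge0$ for all $q$. It is \emph{strict} if all these inequalities are strict. The set of equilibria is denoted by $\cE$.
\end{definition}

Clearly $\cE=-\cE$. The set is nonempty, since it contains every maximizer of $\norm{Zs}_1$ over $\{\pm1\}^N$.

\begin{assumption}[Nondegenerate data]\label{as:data}
Every $z_c$ is nonzero, no vector $Zs$ with $s\in\{\pm1\}^N$ has a zero entry, and every equilibrium is strict.
\end{assumption}

\begin{remark}\label{rem:generic}
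Fix labels with all $z_c\ne0$. Suppose that $L\ge2$ and $m_2$ is odd, or that $L=1$, there is one output and $|\Omega_1|$ is odd. Then Assumption~\ref{as:data} holds for all inputs outside finitely many hyperplanes.

Indeed, each entry of $Zs$ is an affine function of the inputs with nonzero constant term. Now let $s'\in\{\pm1\}^P$. The last entry of $Z^\top s'$ is a nonzero multiple of $\sum_ps'_p$, which is odd. Each other entry is a linear function of the inputs. Its coefficients are the products of $\frac1n\sum_c\sign(z_c)\tilde y_{i,c}$ with a translate of $\mu*s'$ (of $\pm s'$ if $L=1$), and neither factor vanishes identically.
\end{remark}

\begin{definition}[Collapsed sign vectors]\label{def:collapsed}
Choose an equilibrium $s_\alpha$ for each first-layer channel, and a sign $e^{[l]}_\alpha$ for each channel of each layer $2\le l\le L$. Put $e^{[L+1]}_c=\sign z_c$. For $L\ge2$, these choices define the parameter vector $S$ with entries
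\begin{equation}\label{eq:S}
w_\alpha=s_\alpha,\qquad W^{[2]}_{\cdot,\alpha,\beta}=e^{[2]}_\beta\sign(Zs_\alpha),\qquad
b^{[l]}_\alpha=e^{[l]}_\alpha,\qquad W^{[l+1]}_{\cdot,\alpha,\beta}=e^{[l]}_\alpha e^{[l+1]}_\beta\,\one\quad(2\le l\le L).
\end{equation}
For $L=1$, $S$ is given by $w_\alpha=s_\alpha$ and $W^{[2]}_{\cdot,\alpha,\cdot}=\sign(Zs_\alpha)$. The set of all such $S$ is denoted by $\cS$.
\end{definition}

Lemma~\ref{lem:leading} shows that $\sign g(\tau S)=S$ for $S\in\cS$ and small $\tau>0$. Let $\rho_*\in(0,\infty]$ be the largest number such that this holds for all $S\in\cS$ and $0<\tau<\rho_*$. Fix $\rho\in(0,\rho_*)$, and let $t_\rho$ be the first step with $\tau_t>\rho$. We call a run \emph{$\kappa$-admissible} if
\begin{equation}\label{eq:adm}
\xi\le\kappa\eps^L\qquad\text{and}\qquad \eta_t\le\kappa r_t\quad\text{for all }t<t_\rho .
\end{equation}
One admissible schedule is a constant rate $\eta\le\kappa\eps$. Another is the geometric warm-up $\eta_t=\min\{\eta,\kappa\eps(1+\kappa)^t\}$ to an \emph{arbitrary} rate $\eta>0$.

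\begin{theorem}[Initial condensation at every depth]\label{thm:initial}
Let Assumptions~\ref{as:smooth} and~\ref{as:data} hold, and let $\delta\in(0,1)$. There are constants $\kappa_0,C>0$ and a set $\mathcal K$ of probability at least $1-\delta$ with the following property. To each $\vt^0\in\mathcal K$ there corresponds an $S\in\cS$ such that, for all $\eps,\kappa\le\kappa_0$, every $\kappa$-admissible run from $\eps\vt^0$ satisfies
\begin{equation}\label{eq:main}
\norm{\theta_t-\tau_tS}_\infty\le C(\eps+\kappa\tau_t)\qquad\text{for all }t\le t_\rho .
\end{equation}
\end{theorem}

The estimate controls every parameter, until the weights have a size $\rho$ that does not depend on $\eps$. The risk decreases strictly along $\tau\mapsto\tau S$, so this stage includes a loss decrease of order one. Beyond $\rho_*$ the gradients may change sign and the weights may leave the ray. The next theorem shows that the channels nevertheless stay together.

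\begin{theorem}[Reduction to a narrow network]\label{thm:persist}
In Theorem~\ref{thm:initial}, $\kappa_0$ can be chosen so that the following also holds. For every number of steps $T$, every $\bar\eta>0$ and every bounded set $\mathcal X$ of images, there is a constant $C'$ such that, whenever $\sup_t\eta_t\le\bar\eta$ and $t\le t_\rho+T$:
\begin{enumerate}
\item[(a)] There is a CNN $\bar f_t$ with the same depth, filter sizes and activation, with at most $|\cE|$ channels in the first layer and at most two in every other hidden layer, such that
\[
\sup_{x\in\mathcal X}\norm{f(x,\theta_t)-\bar f_t(x)}_\infty\le C'\sqrt\eps .
\]
If $\sigma$ is odd, these channel counts improve to $|\cE|/2$ and one.
\item[(b)] If $\sigma$ is odd and $|\cE|=2$, then any two initializations in $\mathcal K$, trained with the same hyperparameters, give functions that differ by at most $C'\sqrt\eps$ on $\mathcal X$.
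\end{enumerate}
\end{theorem}

Part (a) is the reduction pictured in \cite[Fig.~1]{source}. It holds on test inputs, so in the limit $\eps\to0$ uniform generalization bounds for the narrow architecture apply to the wide network. Part (b) makes precise the suggestion in \cite{source} that condensation erases the initialization. The width of the first layer of $\bar f_t$ is bounded as follows.

\begin{proposition}\label{prop:count}
Under Assumption~\ref{as:data},
$|\cE|\le\min\big\{2^P,\ 2\sum_{k<\operatorname{rank}Z}\binom{N-1}{k}\big\}$.
If $P$ is odd and some $\bar z\in\R^N$ satisfies $|Z_{pq}-\bar z_q|<|\bar z_q|/P$ for all $p,q$, then $\cE=\{\pm\sign\bar z\}$.
\end{proposition}
\begin{proof}
A strict equilibrium equals $\sign(Z^\top s')$ for some $s'\in\{\pm1\}^P$, which gives the first bound. It labels a region cut out of the row space of $Z$ by the $N$ coordinate hyperplanes, and the second bound is the classical count of such regions \cite{cover}. Under the last hypothesis, $(Z^\top s')_q$ has the sign of $\bar z_q\sum_ps'_p$, because $|\sum_ps'_p|\ge1$.
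\end{proof}

For a fully connected network with $L\ge2$ or with one output, we have $P=1$. Hence \emph{such a $\tanh$ network, of any width, collapses to a chain of single neurons}. For a deep CNN, the rows \eqref{eq:Z} are sums over slightly shifted windows: a shift changes $\mu/\norm\mu_1$ by at most $4m_2/(\text{shorter side of }\Omega_L)$ in $\ell_1$. Large images therefore favor the last case of Proposition~\ref{prop:count}, in which every hidden layer of a $\tanh$ CNN reduces to one channel. In general only the first layer can have more than one pair of channel directions. Likewise, \cite[Fig.~3]{source} reports an extra pair only in the first layer.

The constants above depend on the widths. We now let the width grow, as in \cite{source}. For $L=1$, Proposition~\ref{prop:sign} below assigns an equilibrium to almost every initialization of a single channel. Let $\pi$ be its law on $\cE$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $Z$.

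\begin{theorem}[Wide two-layer CNNs]\label{thm:two}
Let $L=1$, and let Assumptions~\ref{as:smooth} and~\ref{as:data} hold.
\begin{enumerate}
\item[(a)] Let $C_1=M\to\infty$, $\eps^2=M^{-\gamma}$ with $\gamma>1$, $\eta_t\equiv\eta=o(\eps)$ and $\xi=o(\eps)$. If $t=t_M$ satisfies $\tau_t/\eps\to\infty$ and $M\tau_t^2\to0$, then the empirical law of the vectors $w_\alpha/\tau_t$ at step $t$ converges weakly to $\pi$, in probability.
\item[(b)] If $|Z_{pq}-\mathsf u_p\mathsf v_q|\le\delta|\mathsf u_p\mathsf v_q|$ for all $p,q$, where $\mathsf u$ and $\mathsf v$ have no zero entries, then $\pi\{\pm\sign\mathsf v\}\ge1-16\delta\sqrt N$.
\item[(c)] Take the square loss, $C_0=C_2=1$ and $m=m_1\ge2$, and let $\Omega_1$ be a square of odd side at least $m+1$. For each $\delta>0$ there is a nonempty open set of datasets satisfying Assumption~\ref{as:data} on which $\lambda_2\le\delta\lambda_1$, while the law of the kernel under $\pi$ is within total variation distance $\delta$ of the uniform law on $\{\pm1\}^{m^2}$.
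\end{enumerate}
\end{theorem}

In case (c), gradient flow aligns the kernels with one line \cite{source}. Under Adam, the mean squared cosine between two kernels is close to $1/m^2$, its value at initialization. A spectral gap alone therefore cannot explain condensation under Adam, whereas the entrywise condition in (b) suffices.

\begin{theorem}[Wide deep CNNs]\label{thm:deep}
Let $L\ge2$, let Assumption~\ref{as:smooth} hold, and let all $z_c$ be nonzero. Let $C_1=\dots=C_L=M\to\infty$ and $\eps^2=M^{-\gamma}$ with $\gamma>2$. Fix $\zeta>0$, and let $\eta_t\equiv\eta\le\eps M^{-\zeta}$ and $\xi\le\eps^LM^{-\zeta}$. Suppose that $t=t_M$ satisfies $\tau_t/\eps\to\infty$ and $\tau_t\le M^{-1-\zeta}$. Then there are random signs $e^{[l]}_\alpha$, with $e^{[L+1]}_c=\sign z_c$, such that at step $t$, for $2\le l\le L$ and each $p,\alpha,\beta$,
\[
b^{[l]}_\alpha/\tau_t-e^{[l]}_\alpha\to0\qquad\text{and}\qquad W^{[l+1]}_{p,\alpha,\beta}/\tau_t-e^{[l]}_\alpha e^{[l+1]}_\beta\to0\qquad\text{in probability.}
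\]
\end{theorem}

By exchangeability, all but a vanishing fraction of the kernels from the third layer on condense onto $\pm\one$.

\section{Conclusion}

Under Adam, condensation makes channels identical up to sign. A wide CNN of any depth then becomes a narrow CNN, and remains one during nonlinear training. The condensed directions are equilibria of a game on the hypercube rather than singular vectors.

The results have the following limits. They are asymptotic, and they require the initial learning rate and $\xi$ to be small in the sense of \eqref{eq:adm}; we do not claim that the runs in \cite{source} meet our constants. The horizon $T$ is arbitrary but is fixed before $\eps\to0$, so the copies may separate later. We do not treat ReLU, deep networks without biases, or data with some $z_c=0$, such as exactly centered labels. Describing how the copies split is a natural next problem.

\appendix

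\section{Effective Sign Dynamics}

\subsection{Leading Terms of the Gradient}

We partition the parameters into \emph{blocks}, one for each hidden channel. The block of channel $\alpha$ in layer $l$ has \emph{level} $l$. It consists of the outgoing weights $o=W^{[l+1]}_{\cdot,\alpha,\cdot}$ and an inner variable $w$, where $w=w_\alpha$ if $l=1$ and $w=b^{[l]}_\alpha$ if $l\ge2$. For a coordinate $j$ of level $l$, put $d_j=L+1-l$.

Define the linearized backpropagation coefficients by $B^{[L+1]}_\beta(0,c)=1_{\{\beta=c\}}$ and
\[
B^{[l]}_\alpha(u',c)=\sum_\beta\sum_{u+p=u'}W^{[l+1]}_{p,\alpha,\beta}\,B^{[l+1]}_\beta(u,c).
\]
Let $Q_l$ be the matrix whose row $(p,\beta)\in F_{l+1}\times[C_{l+1}]$ is
\[
\sum_{u,c}B^{[2]}_\beta(u,c)\,\mathbf z_{u+p,c}^\top\quad\text{if }l=1,\qquad\qquad
\sum_{u,c}B^{[l+1]}_\beta(u,c)\,z_c\quad\text{if }l\ge2 .
\]
It is a homogeneous polynomial of degree $L-l$ in the parameters of levels above $l$. Define a vector field $G$ on each block of level $l$ by
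\begin{equation}\label{eq:G}
G_o=Q_l\,w,\qquad G_w=Q_l^\top o .
\end{equation}
Note that $G_j$ is homogeneous of degree $d_j$ and does not depend on the $j$-th coordinate.

\begin{lemma}\label{lem:leading}
(i) $g_j(\theta)=G_j(\theta)+O(\norm\theta_\infty^{d_j+1})$ on bounded sets.

(ii) Suppose that the parameters of levels above $l$ have the form \eqref{eq:S}. If $l\ge2$, entry $(p,\beta)$ of $Q_l$ is nonzero and has sign $e^{[l+1]}_\beta$. If $l=1<L$, row $(p,\beta)$ of $Q_1$ is $Ke^{[2]}_\beta Z_p$ for a constant $K>0$. If $l=L=1$, then $Q_1=Z$.

(iii) $S_jG_j(S)>0$ for all $S\in\cS$ and all $j$. In particular, no $G_j$ is the zero polynomial.
\end{lemma}

\begin{proof}
(i) Up to errors $O(\norm\theta_\infty^2)$, we have
\[
\sigma(x^{[1]}_{u,\alpha})=\langle\chi_u(x),w_\alpha\rangle,\qquad
\sigma(x^{[l]}_{u,\alpha})=b^{[l]}_\alpha\ \ (l\ge2),\qquad
-\nabla_f\ell(f(x_i,\theta),y_i)=\tilde y_i .
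\]
Every factor $\sigma'$ in backpropagation is $1+O(\norm\theta_\infty)$, so $\partial f_c/\partial x^{[l]}_{u,\beta}=B^{[l]}_\beta(u,c)+O(\norm\theta_\infty^{L+2-l})$. The chain rule now gives $G_o$ as the leading term for $o$. For $w$ it gives $\sum_{u',c}B^{[1]}_\alpha(u',c)\mathbf z_{u',c}$ if $l=1$, and $\sum_{u',c}B^{[l]}_\alpha(u',c)z_c$ otherwise. By the recursion for $B$, both equal $Q_l^\top o$.

(ii) The case $l=L$ is the definition. For $l<L$, downward induction shows that $B^{[l+1]}_\beta(u,c)$ is a positive constant times $e^{[l+1]}_\beta\sign(z_c)\,(1_{F_{l+2}}*\dots*1_{F_{L+1}})(u)$. Substitute this into $Q_l$.

(iii) This follows from (ii), \eqref{eq:G} and Assumption~\ref{as:data}.
\end{proof}

\subsection{Uniqueness for Almost Every Initialization}

A \emph{solution} of the sign dynamics is a Lipschitz curve $\vt$ such that, for every $j$,
\begin{equation}\label{eq:sign}
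\dot\vt_j(\tau)=\sign G_j(\vt(\tau))\qquad\text{for almost every $\tau$ with }G_j(\vt(\tau))\ne0 .
\end{equation}
Nothing is required where $G_j=0$, because Adam need not resemble sign descent there.

\begin{lemma}\label{lem:unique}
Let $G_1,\dots,G_D$ be nonzero polynomials on $\R^D$ with $\partial_jG_j=0$. Let $\mathcal H$ be the set of their nonconstant irreducible factors, up to scalars, and let $\Sigma$ be the union of their zero sets. For almost every $\vt^0$ there is a solution on $[0,\infty)$ starting at $\vt^0$, and it is unique on every interval $[0,T]$. It meets $\Sigma$ at a locally finite set of times, and at each of them exactly one $h\in\mathcal H$ vanishes.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the union of the sets $\{h=h'=0\}$ for distinct $h,h'\in\mathcal H$, and of the sets $\{h=\nabla h\cdot V=0\}$ for $h\in\mathcal H$ and $V\in\{\pm1\}^D$ with $\nabla h\cdot V\not\equiv0$. Each is the common zero set of two coprime polynomials, so $\mathcal B$ is algebraic of dimension at most $D-2$. Consequently, inside any fixed ball, its $\delta$-neighborhood has volume $O(\delta^2)$ \cite{wongkew}.

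\emph{Local behavior.} Let $x\in\Sigma\setminus\mathcal B$, let $h$ be the factor vanishing at $x$, and let $I=\{j:h\text{ divides }G_j\}$. For $j\in I$ we have $\partial_jh=0$, since $\partial_jG_j=0$. For $j\notin I$, the sign $V_j$ of $G_j$ is constant near $x$. Complete $V$ to a sign vector arbitrarily. Every solution near $x$ then satisfies
\[
\frac{d}{d\tau}h(\vt)=\nabla h(\vt)\cdot V,
\]
whatever the coordinates in $I$ do. If $\nabla h\cdot V\equiv0$, no solution reaches $x$ from nearby points outside $\Sigma$. Otherwise $\nabla h(x)\cdot V\ne0$. Then $\Sigma$ is a smooth hypersurface near $x$, and every solution through $x$ crosses it at an isolated time. Such a solution is determined both forward and backward. Its velocities $V^\pm$ on the two sides satisfy $\nabla h\cdot V^+=\nabla h\cdot V^-$.

It follows that from $\vt^0\notin\Sigma$ the solution is unique and piecewise affine, with only such crossings, up to a maximal time $\tau^*(\vt^0)>0$. If $\tau^*<\infty$, the limit point at $\tau^*$ lies in $\mathcal B$.

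\emph{Volume.} Fix $\tau$. The set $\mathcal U_\tau=\{\vt^0\notin\Sigma:\tau^*>\tau,\ \vt(\tau)\notin\Sigma\}$ is open, and the map $\vt^0\mapsto\vt(\tau)$ is smooth and injective on it. Its Jacobian is a product, over the crossings, of the matrices
\[
\mathrm{Id}+\frac{(V^+-V^-)\nabla h^\top}{\nabla h\cdot V^-}.
\]
Each has determinant $(\nabla h\cdot V^+)/(\nabla h\cdot V^-)=1$, so the map preserves volume.

Fix $K$, and let $A_\delta=\{\vt^0\notin\Sigma:\norm{\vt^0}_\infty\le K,\ \delta\le\tau^*\le K\}$. A solution starting in $A_\delta$ spends time at least $\delta$ within distance $\sqrt D\delta$ of $\mathcal B$, inside a fixed ball. Integrating over $\tau\in[0,K]$ and using volume preservation gives $\delta\operatorname{vol}(A_\delta)\le CK\delta^2$. The sets $A_\delta$ increase as $\delta\downarrow0$, so they are null. Hence $\tau^*=\infty$ almost everywhere.
\end{proof}

\subsection{Finitely Many Switches}

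\begin{proposition}\label{prop:sign}
For the field \eqref{eq:G} and almost every $\vt^0$, there is an $S\in\cS$ such that the solution satisfies $\dot\vt(\tau)=S$ for all large $\tau$.
\end{proposition}

\begin{proof}
Take a solution as in Lemma~\ref{lem:unique}. We argue by downward induction on the level. Suppose that the velocities of all levels above $l$ are eventually constant and of the form \eqref{eq:S}; this is vacuous for $l=L$. For large $\tau$, the matrix $Q_l(\vt(\tau))$ is then a polynomial in $\tau$, and
\[
\tilde Q(\tau):=\tau^{-(L-l)}Q_l(\vt(\tau))=\bar Q+O(\tau^{-1}),\qquad \tilde Q'(\tau)=O(\tau^{-2}),
\]
where $\bar Q$ is the matrix described in Lemma~\ref{lem:leading}(ii). By Assumption~\ref{as:data}, $\bar QV$ has no zero entry for any sign vector $V$. Fix a block $(o,w)$ of level $l$, with velocities $(V_o,V_w)$. A \emph{switch} is a time at which a velocity changes.

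\emph{Late switches of $V_o$ and $V_w$ do not coincide.} At a common switch, the single vanishing factor $h$ divides an entry of $Q_lw$ and an entry of $Q_l^\top o$. It therefore involves neither $o$ nor $w$, and depends only on the levels above $l$. For large $\tau$, $h(\vt(\tau))$ is then a nonzero polynomial in $\tau$, which has finitely many zeros.

\emph{Late switches improve the payoff $V_o^\top\bar QV_w$.} Suppose that coordinate $k$ of $V_o$ switches at time $\tau$ to the new value $V^+_k$. The function $(\tilde Qw)_k$ vanishes at $\tau$ and has sign $V_k^+$ just afterwards. It is differentiable at $\tau$, with derivative $(\bar QV_w)_k+O(\tau^{-1})$, because $w=O(\tau)$. Hence
\[
V_k^+(\bar QV_w)_k\ge-O(\tau^{-1}).
\]
The left side takes finitely many values, all nonzero, so it is positive for large $\tau$. Thus each late switch of $V_o$ strictly increases the payoff. The same argument applied to $\tilde Q^\top o$ shows that a late switch of $V_w$ does not decrease it.

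The payoff takes finitely many values, so $V_o$ is eventually constant. The entries of $Q_l^\top o$ are then nonzero polynomials in $\tau$, so $V_w$ is eventually constant too. Dividing \eqref{eq:G} by $\tau^{L+1-l}$ and letting $\tau\to\infty$ gives
\[
V_o=\sign(\bar QV_w),\qquad (V_w)_q\,(\bar Q^\top V_o)_q\ge0\quad\text{for all }q .
\]
If $l\ge2$, this is \eqref{eq:S} with $e^{[l]}_\alpha=V_w$. If $l=1$, then $\bar Q^\top V_o$ is a positive multiple of $Z^\top\sign(ZV_w)$. So $V_w\in\cE$, and $V_o$ is as in Definition~\ref{def:collapsed}.
\end{proof}

\section{Difference between Adam and the Sign Dynamics}

\subsection{Estimates on the Adam Update}

Fix a step $t$ and one coordinate, and let $\mathbf g=(g_{t-k})_{k=0}^t$ be its gradient history. For $a=1,2$, the weights $\omega^{(a)}_k=(1-\beta_a)\beta_a^k/(1-\beta_a^{t+1})$ sum to one and lie in $[(1-\beta_a)\beta_a^k,\beta_a^k]$. Put
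\[
\Lambda(\mathbf h)=\sum_k\omega^{(1)}_kh_k,\qquad \langle\mathbf h,\mathbf h'\rangle_\omega=\sum_k\omega^{(2)}_kh_kh_k'.
\]
The update is $\phi_t=\Psi(\mathbf g):=\Lambda(\mathbf g)/(\norm{\mathbf g}_\omega+\xi)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:U}
|\Lambda(\mathbf h)|\le U\norm{\mathbf h}_\omega\quad\text{and}\quad|\phi_t|\le U,\qquad\text{where }U^2=\frac1{(1-\beta_2)(1-\beta_1^2/\beta_2)} .
\end{equation}

\begin{lemma}\label{lem:adam}
Suppose that $\bar g\ne0$, $\xi\le\Delta$, and $|g_{t-k}-\bar g|\le(1+k)\Delta$ for $0\le k\le t$. Then $\norm{\mathbf g-\bar g\one}_\omega\le C\Delta$ and $|\phi_t-\sign\bar g|\le C\Delta/|\bar g|$, where $C$ depends only on $\beta_1,\beta_2$.
\end{lemma}
\begin{proof}
The first bound holds because $\sum_k\beta_2^k(1+k)^2<\infty$. With \eqref{eq:U}, it gives $\Lambda(\mathbf g)=\bar g+O(\Delta)$ and $\norm{\mathbf g}_\omega+\xi=|\bar g|+O(\Delta)$. This proves the second bound when $\Delta/|\bar g|$ is small. Otherwise use $|\phi_t|\le U$.
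\end{proof}

\subsection{Proof of Theorem~\ref{thm:initial}}

We allow errors in the gradients, since they will be needed at infinite width.

\begin{proposition}\label{prop:track}
Let each $G_j$ be a homogeneous polynomial of degree $d_j\in[L]$. Suppose that \eqref{eq:sign} has a solution $\vt$ from $\vt^0$ that is unique on every interval $[0,T]$ and has velocity $S$ for large $\tau$, where $S_jG_j(S)>0$ for all $j$. Let $\tilde g$ be a smooth field with $\tilde g_j=G_j+O(\norm\theta_\infty^{d_j+1})$ and $\sign\tilde g(\tau S)=S$ for $0<\tau\le\rho$.

There are $\kappa_0,C>0$ such that the following holds for $\eps,\kappa\le\kappa_0$. Let Adam be driven by vectors $g_t$, with $\norm{\theta_0/\eps-\vt^0}_\infty\le\kappa_0$ and $\xi\le\kappa\eps^L$, and suppose that
\[
\tau_t\le\rho,\qquad\eta_t\le\kappa r_t,\qquad|g_{t,j}-\tilde g_j(\theta_t)|\le\kappa r_t^{d_j}\qquad\text{for all }t<t_1\text{ and all }j .
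\]
Then $\norm{\theta_t-\tau_tS}_\infty\le C(\eps+\kappa\tau_t)$ for $t\le t_1$. Moreover, if $\theta_0=\eps\vt^0$, then
\begin{equation}\label{eq:uniform}
\sup_{t\le t_1}\norm{\theta_t-\eps\vt(\tau_t/\eps)}_\infty/r_t\to0\qquad\text{as }\eps,\kappa\to0 .
\end{equation}
\end{proposition}

\begin{proof}
Assume $\kappa_0\le1$. By \eqref{eq:U}, all iterates up to step $t$ lie in a ball of radius $Cr_t$, and $r_t$ is bounded. On this ball, Taylor's theorem gives
\begin{equation}\label{eq:deriv}
\norm{\nabla\tilde g_j}\le Cr_t^{d_j-1},\qquad\norm{\nabla^2\tilde g_j}\le Cr_t^{d_j-2}.
\end{equation}
Since $\norm{\theta_t-\theta_{t-k}}_\infty\le U\kappa kr_t$, we get $|g_{t-k,j}-\tilde g_j(\theta_t)|\le C\kappa(1+k)r_t^{d_j}$ for $t<t_1$. Also $\xi\le\kappa r_t^{d_j}$. Lemma~\ref{lem:adam} therefore yields
\begin{equation}\label{eq:issign}
|\phi_{t,j}-\sign\tilde g_j(\theta_t)|\le C\kappa\,r_t^{d_j}/|\tilde g_j(\theta_t)| .
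\end{equation}

\emph{Step 1: times of order $\eps$.} We claim that for each fixed $T$,
\[
\sup\{\norm{\theta_t/\eps-\vt(\tau_t/\eps)}_\infty:t\le t_1,\ \tau_t\le T\eps\}\to0\qquad\text{as }\kappa_0\to0,
\]
uniformly over the permitted runs. Take any sequence of runs with $\kappa_0\to0$, and interpolate the points $(\tau_t/\eps,\theta_t/\eps)$ linearly. These curves are $U$-Lipschitz. Along a subsequence their domains converge, and the curves converge uniformly to a curve starting at $\vt^0$. Near a time at which $G_j\ne0$ on the limit curve, $\tilde g_j(\theta_t)/\eps^{d_j}$ is bounded away from zero and has the sign of $G_j$. By \eqref{eq:issign}, the $j$-th slopes converge uniformly to that sign there. So the limit solves \eqref{eq:sign}, and it equals $\vt$ by uniqueness. This proves the claim.

\emph{Step 2: later times.} The function $S_j\tilde g_j(\tau S)/\tau^{d_j}$ extends to a positive continuous function on $[0,\rho]$. By the first derivative bound, there are $\delta_0,c_0>0$ such that
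\begin{equation}\label{eq:cone}
0<\tau\le\rho,\quad\norm{\theta-\tau S}_\infty\le\delta_0\tau\qquad\Longrightarrow\qquad S_j\tilde g_j(\theta)\ge c_0\tau^{d_j}\quad\text{for all }j .
\end{equation}
Let $K=1+\sup_\tau\norm{\vt(\tau)-\tau S}_\infty<\infty$ and $T_0=\max\{1,2K/\delta_0\}$, and let $t_0$ be the first step with $\tau_t\ge T_0\eps$. By Step~1 with $T=2T_0+1$, if $\kappa_0$ is small then $\norm{\theta_t-\tau_tS}_\infty\le K\eps$ for $t\le\min\{t_0,t_1\}$.

For $t_0\le t<t_1$ we have $r_t\le2\tau_t$. So whenever $(\theta_t,\tau_t)$ satisfies the hypothesis of \eqref{eq:cone}, estimate \eqref{eq:issign} gives $\norm{\phi_t-S}_\infty\le K'\kappa$ for a constant $K'$. Take $\kappa_0\le\delta_0/(2K')$. Then the bound
\[
\norm{\theta_t-\tau_tS}_\infty\le K\eps+K'\kappa\tau_t
\]
implies that hypothesis at step $t$, and hence propagates to step $t+1$. This proves the first assertion.

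For \eqref{eq:uniform}, use Step~1 when $\tau_t\le T\eps$. When $\tau_t>T\eps$, the ratio is at most $2K/T+K'\kappa$, and $T$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:initial}]
By Lemmas~\ref{lem:leading} and~\ref{lem:unique} and Proposition~\ref{prop:sign}, almost every $\vt^0$ satisfies the hypotheses of Proposition~\ref{prop:track} with $\tilde g=g$ and $t_1=t_\rho$. Choose a compact set $\mathcal K$ of such points with probability at least $1-\delta$. The proposition gives constants valid on a neighborhood of each point, and finitely many of these neighborhoods cover $\mathcal K$. The vector $S$ is locally constant on $\mathcal K$, because \eqref{eq:main} determines it when $\eps$ and $\kappa$ are small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:persist}}

The error $\kappa\tau_t$ in \eqref{eq:main} does not vanish with $\eps$. The next result shows that it is nearly the same for all runs that follow $S$.

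\begin{proposition}\label{prop:merge}
Let $\theta_t$ and $\theta'_t$ be two $\kappa$-admissible runs with the same hyperparameters and $\eta_t\le\bar\eta$. Suppose that both satisfy \eqref{eq:main} with the same $S$. If $\eps$ and $\kappa$ are below a threshold that does not depend on $T$ or $\bar\eta$, then $\norm{\theta_t-\theta'_t}_\infty\le C'\sqrt\eps$ for $t\le t_\rho+T$.
\end{proposition}

\begin{proof}
Write $D_t=\norm{\theta_t-\theta_t'}_\infty$ and $E_t=\norm{\phi_t-\phi_t'}_\infty$. By \eqref{eq:main}, there is a constant $T_0\ge1$ such that both runs satisfy the hypothesis of \eqref{eq:cone} whenever $T_0\eps\le\tau_t\le\rho$. Fix such a step $t$ and a coordinate $j$, and abbreviate $d=d_j$ and $r=r_t$. Let $\mathbf g$ and $\mathbf g'$ be the two gradient histories, and let $\mathbf h=\mathbf g-\mathbf g'$.

\emph{Step 1: linearizing the update.} As in the proof of \eqref{eq:issign}, each history is within $C\kappa r^d$ of its current value times $\one$, in the norm $\norm\cdot_\omega$. So every $\mathbf k$ on the segment $[\mathbf g,\mathbf g']$ is within $C\kappa r^d$ of some $\bar g\one$ with $S_j\bar g\ge c_0r^d$. Using \eqref{eq:U} and $\xi\le\kappa r^d$, we find
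\[
d\Psi_{\mathbf k}[\mathbf h]=\frac{\Lambda(\mathbf h)}{\norm{\mathbf k}_\omega+\xi}-\frac{\Lambda(\mathbf k)\langle\mathbf k,\mathbf h\rangle_\omega}{\norm{\mathbf k}_\omega(\norm{\mathbf k}_\omega+\xi)^2}
=\frac{\sum_k(\omega^{(1)}_k-\omega^{(2)}_k)h_k+O(\kappa\norm{\mathbf h}_\omega)}{|\bar g|}.
\]
Both families of weights sum to one. With $\nu=\max\{\beta_1,\beta_2\}<1$, summation by parts gives
\[
|\phi_{t,j}-\phi'_{t,j}|\le Cr^{-d}\Big(\sum_{k=1}^t\nu^k|h_k-h_{k-1}|+\kappa\max_k|h_k|\Big).
\]

\emph{Step 2: a recursive bound.} Write $h_k=J_k\cdot(\theta_{t-k}-\theta'_{t-k})$, where $J_k$ is the average of $\nabla g_j$ over the segment joining the two iterates. By \eqref{eq:deriv}, $\norm{J_k}\le Cr^{d-1}$ and $\norm{J_k-J_{k-1}}\le C\kappa r^{d-1}$. Hence
\[
|h_k|\le Cr^{d-1}D_{t-k},\qquad|h_k-h_{k-1}|\le C\kappa\big(r^dE_{t-k}+r^{d-1}D_{t-k}\big),
\]
and therefore
\begin{equation}\label{eq:rec}
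E_t\le C\kappa\Big(\frac{\max_{k\le t}D_k}{r_t}+\sum_{k=1}^t\nu^kE_{t-k}\Big).
\end{equation}

\emph{Step 3: induction.} Choose a constant $K\ge2U\sqrt{1+T_0}$ with $D_0\le K\eps$. We claim that $E_t\le K\sqrt{\eps/r_t}$ for all $t<t_\rho$. When $\tau_t<T_0\eps$, this follows from $E_t\le2U$. Suppose that it holds at all steps before $t$. Since $\eta_k/\sqrt{r_k}\le3(\sqrt{r_{k+1}}-\sqrt{r_k})$,
\begin{equation}\label{eq:D}
\max_{k\le t}D_k\le D_0+\sum_{k<t}\eta_kE_k\le4K\sqrt{\eps r_t}.
\end{equation}
Also $r_t\le(1+\kappa)^kr_{t-k}$. If $\kappa$ is small, then $\sum_k\nu^k(1+\kappa)^{k/2}$ is bounded, and \eqref{eq:rec} gives $E_t\le C\kappa K\sqrt{\eps/r_t}\le K\sqrt{\eps/r_t}$. This proves the claim. By \eqref{eq:D}, $D_t\le C\sqrt\eps$ for $t\le t_\rho$.

\emph{Step 4: the remaining steps.} The moments of the two runs at step $t_\rho-1$ differ by $O(\sqrt\eps)$. We have $\tau_{t_\rho-1}\ge\rho/3$, so \eqref{eq:cone} bounds every entry of their second moments below by some $c_0>0$. During the next $T$ steps these entries stay above $c_0\beta_2^T$, and the iterates stay bounded by \eqref{eq:U}. On this region, an Adam step is a Lipschitz function of $(\theta,\mathbf m,\mathbf v)$, uniformly in $t$ and $\xi$. The conclusion follows.
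\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:persist}]
Let $\Gamma$ be the finite group generated by the permutations of channels within hidden layers. If $\sigma$ is odd, include also the maps that negate the incoming weights, bias and outgoing weights of one channel. Each element of $\Gamma$ is a signed permutation of coordinates that preserves $f$. It therefore maps Adam runs to Adam runs.

(a) Let $\Gamma_S$ be the stabilizer of $S$. For $\Pi\in\Gamma_S$, the run $\Pi\theta_t$ also satisfies \eqref{eq:main} with $S$. Proposition~\ref{prop:merge} gives $\norm{\Pi\theta_t-\theta_t}_\infty\le C'\sqrt\eps$. So the average $\bar\theta_t$ of $\Pi\theta_t$ over $\Gamma_S$ is $\Gamma_S$-invariant and lies within $C'\sqrt\eps$ of $\theta_t$.

By Definition~\ref{def:collapsed}, $\Gamma_S$ contains the exchange of any two first-layer channels with the same $s_\alpha$, and of any two channels of a layer $l\ge2$ with the same $e^{[l]}_\alpha$. In $\bar\theta_t$ such channels have the same incoming weights and bias, and hence the same output on every image. Merge them by adding their outgoing weights. This gives a network $\bar f_t=f(\cdot,\bar\theta_t)$ of the stated size.

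If $\sigma$ is odd, $\Gamma_S$ also contains the map that exchanges and negates two channels of opposite types. Their outputs are then opposite, and they merge too. Finally, $f$ is Lipschitz in $\theta$ on bounded sets of parameters and images.

(b) In this case all elements of $\cS$ differ only by sign changes of channels. Map the second run by the element of $\Gamma$ that sends its sign vector to that of the first run, and apply Proposition~\ref{prop:merge}.
\end{proof}

\section{CNNs of Infinite Width}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}[Proof of (a)]
With probability tending to one, $\norm{\vt^0}_2^2\le CM$. Then $\norm{\theta_t}_2^2\le CMr_t^2\to0$ for $t\le t_M$, and $f(x_i,\theta_t)=O(Mr_t^2)$.

For a single channel, the field \eqref{eq:G} is $G(o,w)=(Zw,Z^\top o)$. As in the proof of Theorem~\ref{thm:initial}, take a compact set $\mathcal K$ of single-channel initializations, of probability at least $1-\delta$, on which Proposition~\ref{prop:track} holds uniformly with $\tilde g=G$. A channel starting in $\eps\mathcal K$ has size $O(r_t)$. Its gradient therefore differs from $G$ by $O(r_t^2+Mr_t^3)=o(r_t)$.

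The proposition applies with some $\kappa\to0$. So $w_\alpha/\tau_{t_M}$ converges to the equilibrium assigned to the initialization of channel $\alpha$, uniformly over these channels. The assigned equilibria are independent with law $\pi$. Apply the law of large numbers and let $\delta\to0$.
\end{proof}

Parts (b) and (c) reduce to a planar statement.

\begin{lemma}\label{lem:plane}
Let $0<\delta\le1/3$ and $h(\tau)=\delta(K+\tau)$. Let $X,Y$ be $1$-Lipschitz functions with $|X(0)|,|Y(0)|\le K$. Suppose that $\dot X=\sign Y$ where $|Y|>h$, and $\dot Y=\sign X$ where $|X|>h$. If $|X(0)+Y(0)|>6\delta K$, then for large $\tau$ both functions have the sign of $X(0)+Y(0)$ and exceed $h$ in absolute value.
\end{lemma}
\begin{proof}
By symmetry, assume that $X(0)+Y(0)>6\delta K$ and $Y(0)\ge X(0)$. Then $Y(0)>h(0)$, and $X(\tau)=X(0)+\tau$ as long as $Y>h$. Let $\tau'\ge0$ be the first time with $X(0)+\tau'\ge h(\tau')$. Then $\tau'\le2K$. If $\tau'>0$, then on $[0,\tau']$
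\[
Y-h\ge Y(0)-\tau'-h(\tau')=X(0)+Y(0)-2h(\tau')>0 .
\]
After $\tau'$ both functions grow at speed $1>\delta$, so they stay above $h$.
\end{proof}

\begin{proof}[Proof of (b)]
We may assume $0<\delta\le1/12$. Put $X=\mathsf u\cdot o/\norm{\mathsf u}_1$ and $Y=\mathsf v\cdot w/\norm{\mathsf v}_1$, and define the norm
\[
K(\vt)=\max\Big\{\sum_p|\mathsf u_po_p|/\norm{\mathsf u}_1,\ \sum_q|\mathsf v_qw_q|/\norm{\mathsf v}_1\Big\}.
\]
Along the solution, $(Zw)_p/(\mathsf u_p\norm{\mathsf v}_1)$ differs from $Y$ by at most $\delta(K(\vt^0)+\tau)$. The same holds for $(Z^\top o)_q/(\mathsf v_q\norm{\mathsf u}_1)$ and $X$. By Lemma~\ref{lem:plane}, the final velocity of $w$ is $\pm\sign\mathsf v$ unless $\Xi=X(0)+Y(0)$ satisfies $|\Xi|\le6\delta K(\vt^0)$.

Write $\Xi=\langle\mathsf a,\vt^0\rangle$, where $\mathsf a=(\mathsf u/\norm{\mathsf u}_1,\mathsf v/\norm{\mathsf v}_1)$ and $\norm{\mathsf a}_2\ge N^{-1/2}$. Let $\vt^\perp$ be the component of $\vt^0$ orthogonal to $\mathsf a$; it is independent of $\Xi$. Since $K(\mathsf a)\le\norm{\mathsf a}_2^2$, we have $K(\vt^0)\le|\Xi|+K(\vt^\perp)$. The exceptional event thus implies $|\Xi|\le12\delta K(\vt^\perp)$. By Jensen's inequality, $\E K(\vt^\perp)\le\E K(\vt^0)\le2\sqrt{2/\pi}$. Bounding the Gaussian density of $\Xi$ by its maximum, the event has probability at most $48\delta/(\pi\norm{\mathsf a}_2)\le16\delta\sqrt N$.
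\end{proof}

\begin{proof}[Proof of (c)]
Fix a large $A\ge1$. Let $z^0$ be the image with value $A$ at the pixel $0$, value $1$ at the pixel $u^*=(m,m)$, and value $0$ elsewhere. Let $Z^0$ have entries $Z^0_{u,q}=z^0_{u+q}$ and a zero bias column. For $q\ne0$, column $q$ has the single entry $1$, in row $u^*-q$. Column $0$ has the entries $A$ and $1$, in rows $0$ and $u^*$. These supports are disjoint, so $\lambda_2(Z^0)/\lambda_1(Z^0)=(A^2+1)^{-1/2}$.

The datasets with $\max|Z_{pq}-Z^0_{pq}|<\delta'/(P+N)$ form an open set. It contains the dataset $y_i=z$, $x_i=z^0/z$ for small $z\ne0$. By Remark~\ref{rem:generic}, a nonempty open subset of it satisfies Assumption~\ref{as:data}.

For $q\in F_1$, let $Y_q$ be the kernel entry $w_q$. Let $X_q=o_{u^*-q}$ for $q\ne0$, and $X_0=(Ao_0+o_{u^*})/(A+1)$. Each pair $(X_q,Y_q)$ satisfies the hypotheses of Lemma~\ref{lem:plane} with parameters $\delta'$ and $K=\norm{\vt^0}_\infty$. Outside an event whose probability vanishes as $\delta'\to0$, the final velocity of every $w_q$ is therefore $\sign(X_q(0)+Y_q(0))$. These signs are independent and uniform. Choose first $A$ large and then $\delta'$ small.
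\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

We write $\tilde O$ for bounds up to powers of $\log M$, and put $\zeta'=\min\{\zeta,\gamma/2-1\}$. With probability tending to one, $\norm{\vt^0}_\infty\le\log M$. Then for $t\le t_M$ we have $\norm{\theta_t}_\infty=\tilde O(r_t)$ and $Mr_t\le2M^{-\zeta'}$. Induction over the layers gives
\[
x^{[l]}_{u,\alpha}=\tilde O(r_t),\qquad\sigma(x^{[l]}_{u,\alpha})=b^{[l]}_\alpha+\tilde O(Mr_t^2)\quad(l\ge2),\qquad f=\tilde O(Mr_t^2).
\]
Define $A^{[l]}_\alpha=M^{-(L-l)}\sum_{u,c}z_cB^{[l]}_\alpha(u,c)$ for $l\le L$, and $A^{[L+1]}_c=z_c$. Then
\begin{equation}\label{eq:A}
A^{[l]}_\alpha=\frac1M\sum_{p,\beta}W^{[l+1]}_{p,\alpha,\beta}A^{[l+1]}_\beta\qquad(l<L).
\end{equation}
For a coordinate $j$ of level $l\ge2$, $G_j$ is a nonnegative power of $M$ times $\hat G_j$. Here $\hat G_j=A^{[l]}_\alpha$ for the bias $b^{[l]}_\alpha$, and $\hat G_j=A^{[l+1]}_\beta b^{[l]}_\alpha$ for the weight $W^{[l+1]}_{p,\alpha,\beta}$. This power of $M$ is, up to a constant, the number of backpropagation paths in $g_j$. After dividing by it, $g_j$ therefore equals $\hat G_j+\tilde O(Mr_t^{d_j+1})$. One step changes $\hat G_j$ by $\tilde O(\eta r_t^{d_j-1})$. For large $M$, Lemma~\ref{lem:adam} gives
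\begin{equation}\label{eq:widesign}
|\phi_{t,j}-\sign\hat G_j(\theta_t)|\le M^{-\zeta'/2}r_t^{d_j}/|\hat G_j(\theta_t)| .
\end{equation}

Write $X_t\approx_dY_t$ if $\sup_{t\le t_M}|X_t-Y_t|/r_t^d\to0$ in probability. We prove the following claim by downward induction on $l\ge2$, with $d=L+1-l$. There are i.i.d.\ continuous random functions $\psi^{[l]}_\alpha$, whose law does not depend on $M$ and which are independent of the initial $W^{[l]}$, such that:
\begin{enumerate}
\item[(i)] $A^{[l]}_\alpha\approx_d\eps^d\psi^{[l]}_\alpha(\tau_t/\eps)$.
\item[(ii)] $\psi^{[l]}_\alpha$ has finitely many zeros, and $\sup_\tau|\psi^{[l]}_\alpha(\tau)|/(1+\tau)^d$ is square integrable. Moreover, $\psi^{[l]}_\alpha(\tau)/\tau^d\to K_le^{[l]}_\alpha$ as $\tau\to\infty$, for a constant $K_l>0$ and a sign $e^{[l]}_\alpha$.
\item[(iii)] $\Phi_l(\tau):=\E\big[\psi^{[l]}_\alpha(\tau)\int_0^\tau\sign\psi^{[l]}_\alpha\big]>0$ for all $\tau>0$.
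\end{enumerate}
The assertions of the theorem are obtained along the way.

\emph{Level $L$.} Here $Q_L$ is constant, so each block is a closed sign dynamics of fixed dimension. Lemma~\ref{lem:unique} and the first induction step of Proposition~\ref{prop:sign} apply to it. Proposition~\ref{prop:track}, with $\tilde g=G$ and $\kappa=M^{-\zeta'/2}$, then gives the theorem for $l=L$. By \eqref{eq:uniform}, it also gives (i) for the function $\psi=Q_L^\top o$ evaluated along the solution. This function is piecewise affine with finitely many pieces of slopes $\pm\norm{Q_L}_1$, which gives (ii).

For (iii), condition on $o(0)$. With probability $1/2$ the initial bias has the sign of $\psi(0)$, and then $\psi(\tau)\int_0^\tau\sign\psi=(|\psi(0)|+\norm{Q_L}_1\tau)\tau$. Otherwise $|\psi|$ decreases at first, so this product is strictly smaller in absolute value. The expectation is therefore positive.

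\emph{Level $l<L$.} Fix $\alpha$. Write $b_t$ for $b^{[l]}_\alpha$ at step $t$, and put $e=\sign b_0$ and $\psi_\beta=\psi^{[l+1]}_\beta$. Stop at the first step with $eb_t<(|b_0|+\tau_t)/2$. Outside any fixed neighborhood of its zeros, $|\psi_\beta(\tau)|/(1+\tau)^{d-1}$ is bounded below. We use \eqref{eq:widesign} there and \eqref{eq:U} inside the neighborhood, and then shrink the neighborhood. Up to the stopping time, this gives
\begin{equation}\label{eq:W}
W^{[l+1]}_{p,\alpha,\beta}(t)\approx_1W^{[l+1]}_{p,\alpha,\beta}(0)+e\,\eps\int_0^{\tau_t/\eps}\sign\psi_\beta .
\end{equation}

Insert \eqref{eq:W} and (i) at level $l+1$ into \eqref{eq:A}. After division by $r_t^d$, the supremum over $t$ of the error in each summand tends to zero in probability. These errors are identically distributed in $\beta$. They are uniformly integrable, by (ii) and the bound $|\theta_{t,j}|\le(|\vt^0_j|+U)r_t$. So their average tends to zero in probability.

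After rescaling by $\eps^d$, the main term is an average over $\beta$ of functions of $\tau=\tau_t/\eps$, which are i.i.d.\ given $e$. Divided by $(1+\tau)^d$, they are continuous on the compact interval $[0,\infty]$ and have an integrable envelope. The uniform law of large numbers applies, and the initial weights contribute mean zero. Hence, up to the stopping time, (i) holds with
\[
\psi^{[l]}_\alpha=e\,|F_{l+1}|\,\Phi_{l+1}.
\]
This function vanishes only at $\tau=0$, and $\Phi_{l+1}(\tau)/\tau^d\to K_{l+1}$ by dominated convergence. This gives (ii) with $e^{[l]}_\alpha=e$. Also $\Phi_l(\tau)=\tau|F_{l+1}|\Phi_{l+1}(\tau)>0$, which is (iii).

Finally, \eqref{eq:widesign} and \eqref{eq:U} give $b_t\approx_1b_0+e\tau_t$ up to and including the stopping time. Since $b_0/\eps$ is a standard Gaussian variable, the probability of stopping by step $t_M$ tends to zero. This closes the induction. Dividing the last approximation and \eqref{eq:W} by $\tau_{t_M}$ gives the theorem at level $l$. \qed

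\end{document}
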